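# Signaling with Commitment: The Join Characterization from One Identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boleslavsky and Shadmehr show that a sender who commits to a signaling strategy can attain exactly the payoffs in the join of his interim payoff graphs. This paper gives a shorter proof in their setting: finitely many states and sender actions, a compact metric space of receiver actions, continuous payoffs, and ties resolved in the sender's favor. The join is the image of the simplex of joint distributions of action and state, so the characterization follows from one identity. Existence of an optimal strategy, which the original paper asserts without proof, takes one use of the extreme value theorem for continuous functions. Short derivations of their benchmarks with messages and of their convex rating policy follow.

## 1 Introduction

In a signaling game, the sender's action has two effects. It enters the payoffs, and it tells the receiver something about the state. Boleslavsky and Shadmehr (2025), henceforth BS, ask what the sender can achieve if he fixes his strategy while the state is still unknown. Their main result, Proposition 2 of their paper, gives a geometric answer. Each action has its own graph of payoffs over beliefs. A prior and a payoff are jointly feasible exactly when they form a convex combination of one point from each graph. The set of these combinations is the *join* of the graphs.

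The proof in BS has two stages. The first shows, in both directions, that strategies correspond to Bayes-plausible belief systems. The second shows, again in both directions, that these belief systems correspond to points of the join. That the sender has a best strategy is stated but not proved. The usual way to supply this step is to show first that the interim payoffs are upper semicontinuous, using Berge's theorem.

This paper works with the table of joint probabilities of action and state. Such tables form a simplex. The simplex has one face for each action, and it is the join of those faces. Now send each table to its prior and its payoff. This map takes each face to the corresponding payoff graph, and it preserves convex combinations across faces. Its image is therefore the join of the graphs, which is the theorem.

There are two savings. First, one identity replaces the four implications, with no preliminary proposition and no separate check of Bayes plausibility. Second, existence needs no semicontinuity result, because in these coordinates the receiver's incentive constraints are weak inequalities between continuous functions. The original proof is already elementary, so the first saving is modest. It is larger when messages are added: extended commitment, for which BS develop a separate implementation result, becomes a special case of the main proposition. The pre-persuasion benchmark and the convex case of the rating model are also treated below. The remaining results of BS are not revisited.

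The ingredients all have precedents. Factoring a joint distribution into weights and posteriors is the algebra behind the splitting lemma of Aumann and Maschler (1995) and Kamenica and Gentzkow (2011), and the same algebra is used here. Joint distributions serve as choice variables in Bergemann and Morris (2016) and in Anunrojwong, Iyer and Lingenbrink (2022). Homogeneous extensions of functions are standard in convex analysis (Rockafellar 1970), as is the description of a simplex as a join in topology (Rourke and Sanderson 1982). Maximizing over the graph of a follower's best replies is familiar from leadership games (von Stengel and Zamir 2010).

Among closely related papers, Aybas and Turkel (2026) study persuasion with $k$ messages, which is the case of $k$ identical graphs, and sketch existence through upper semicontinuity. Koessler, Laclau and Tomala (2025) characterize equilibrium payoffs without commitment and compare them with commitment outcomes. Sawada, Boleslavsky, Ramsay and Shadmehr (2026) apply the join to deterrence, reaching it by the two stages described above.

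### 1.1 An Example

The adjudication example of BS shows how tables are used. A grievance is invalid with probability $\mu_0$, and an organization either dismisses it or remedies it. Dismissal pays $1$ if observers then assign probability at least $\theta_d\in(0,1)$ to invalidity. Otherwise it pays $1-l$, where $l\in(0,1)$. A remedy never pays more than $0$, and it pays exactly $0$ if the grievance is known to be valid. Suppose $0<\mu_0<\theta_d$.

Let $x$ and $y$ be the masses of invalid and valid grievances that are dismissed. These two numbers are the dismissal row of the table. If $x\ge\theta_d(x+y)$, the row contributes $x+y\le\mu_0/\theta_d$. Otherwise it contributes $(1-l)(x+y)\le 1-l$.

The organization reaches the first bound by choosing $x=\mu_0$ and $y=\mu_0(1-\theta_d)/\theta_d$, so that only valid grievances are remedied. It reaches the second by dismissing everything. Its value is thus $\max\{1-l,\ \mu_0/\theta_d\}$.

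Each row was evaluated on its own, and rescaling a row rescaled its contribution. The general characterization uses only these two facts.

## 2 Theory

**Preliminaries.** The states $\Omega$ and the sender's actions $S$ are finite sets. The receiver's actions form a compact metric space $A$. All three sets are nonempty. The sender (he) gets $v(s,a,\omega)$ and the receiver (she) gets $u(s,a,\omega)$, both continuous in $a$. Write $v(s,a)$ and $u(s,a)$ for the corresponding vectors in $\mathbb R^\Omega$. The common prior is $\mu_0\in\Delta(\Omega)$. BS assume that it has full support, but this is not needed here.

The sender commits to probabilities $\pi(s|\omega)$. The receiver sees $s$, updates her belief, and chooses a best reply. If she has several, she takes one that is best for the sender.

**Tables and Sender Strategies.** A *table* is a distribution $p\in\Delta(S\times\Omega)$, viewed as a list of rows $p_s\in\mathbb R^\Omega_+$. A strategy is recorded by the table $p_s(\omega)=\mu_0(\omega)\pi(s|\omega)$. This only rescales the column of each state, and play in states of probability zero is irrelevant. The strategies at prior $\mu_0$ are thus the tables with $\sum_s p_s=\mu_0$.

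**Receiver's Response.** For any row $x\in\mathbb R_+^\Omega$, let
$$
B_s(x)=\arg\max_{a\in A}\ x\cdot u(s,a),\qquad w_s(x)=\max_{a\in B_s(x)}\ x\cdot v(s,a).
$$
The set $B_s(x)$ is nonempty and compact, so $w_s(x)$ is well defined. At a belief $\mu$, the number $w_s(\mu)$ is the sender's *interim payoff*, written $\widehat v(\mu,s)$. Multiplying $x$ by a positive number leaves $B_s(x)$ unchanged, and $w_s(0)=0$. Hence
$$
w_s(\lambda\mu)=\lambda\,\widehat v(\mu,s)\qquad\text{for all }\lambda\ge0,\ \mu\in\Delta(\Omega). \tag{1}
$$

**Sender's Problem.** After an action $s$ of positive probability, the receiver's posterior is proportional to $p_s$. The sender's expected payoff from a table is therefore
$$
W(p)=\sum_{s\in S}w_s(p_s).
$$
He maximizes $W(p)$ subject to $\sum_sp_s=\mu_0$.

**Definition 1 (Graphs, Join and Join Envelope).** The interim payoff graph of action $s$ is $G_s=\{(\mu,\widehat v(\mu,s)):\mu\in\Delta(\Omega)\}$. The join of the graphs and the join envelope are
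$$
J=\Big\{\sum_{s\in S}\lambda_sg_s:\ \lambda\in\Delta(S),\ g_s\in G_s\Big\},\qquad V^{jo}(\mu)=\sup\{z:(\mu,z)\in J\}.
$$

The following is Proposition 2 of BS, including the existence claim.

**Proposition 1 (Signaling with Commitment).** *For every prior $\mu_0$:*

*(i) The sender can attain payoff $z$ if and only if $(\mu_0,z)\in J$.*

*(ii) Whenever $(\mu_0,z)=\sum_s\lambda_s(\mu_s,\widehat v(\mu_s,s))$ with $\lambda\in\Delta(S)$ and $\mu_s\in\Delta(\Omega)$, some strategy attains $z$, takes each action $s$ with probability $\lambda_s$, and induces the posterior $\mu_s$ if $\lambda_s>0$.*

*(iii) An optimal strategy exists, and its payoff is $V^{jo}(\mu_0)$.*

The proof is the first one in the Appendix. It gets parts (i) and (ii) by summing (1) over the rows of a table. For part (iii), it lets the sender choose the receiver's replies together with the table, subject to their being best replies.

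**Remark 1.** Parts (i) and (ii) use only (1). They hold for arbitrary real-valued interim payoffs if (1) is taken as the definition of $w_s$.

### 2.1 Extended Commitment

Suppose the sender commits jointly to an action and a public, payoff-irrelevant message from a finite set $M$. This is the same model with action set $M\times S$, in which each graph $G_s$ appears $|M|$ times. Let $C$ be the convex hull of $\bigcup_sG_s$, and let $V^{co}(\mu)=\sup\{z:(\mu,z)\in C\}$.

**Proposition 2 (Extended Commitment).** *Suppose $|M|\ge|\Omega|+1$.*

*(i) The sender can attain $z$ if and only if $(\mu_0,z)\in C$, and his maximum payoff is $V^{co}(\mu_0)$.*

*(ii) If an optimal strategy pairs posterior $\mu$ with action $s$ with positive probability, then $s$ maximizes $\widehat v(\mu,\cdot)$.*

This is Proposition 5 of BS. A join takes one point from each set, and that restriction stops binding once every graph has enough copies.

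### 2.2 Pre-Persuasion

Suppose instead that the sender commits only to a public experiment with finitely many outcomes. After each outcome he learns the state, and an equilibrium of the signaling game is played.

For each $(\mu,s)$, fix a nonempty set $R(\mu,s)\subseteq\Delta(A)$ of permitted best replies. A single sender-preferred reply gives the convention in BS's definition of pooling equilibrium. The set of all mixed best replies gives ordinary perfect Bayesian equilibrium. The result below covers both.

**Definition 2 (Equilibrium).** An equilibrium at belief $\mu$ consists of weights $\lambda\in\Delta(S)$, beliefs $\mu_s$ and replies $\sigma_s\in R(\mu_s,s)$ for all $s\in S$, such that $\sum_s\lambda_s\mu_s=\mu$ and
$$
\lambda_s\mu_s(\omega)>0\quad\Longrightarrow\quad v(s,\sigma_s,\omega)\ge v(t,\sigma_t,\omega)\ \text{ for all }t\in S. \tag{2}
$$
Its payoff is $z=\sum_s\lambda_s\,\mu_s\cdot v(s,\sigma_s)$. It is *pooling* if some $\lambda_s$ equals $1$.

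Let $E$ be the set of pairs $(\mu,z)$ that arise from equilibria, and let $P$ be the set of those that arise from pooling equilibria.

**Proposition 3 (Pre-Persuasion).** *Some experiment and choice of continuation equilibria yield payoff $z$ if and only if $(\mu_0,z)\in\operatorname{conv}P$. In particular, the supremum of the sender's payoffs is $\sup\{z:(\mu_0,z)\in\operatorname{conv}P\}$.*

This gives Proposition 6 of BS, who assume that the supremum is attained. The key observation is theirs: conditioning an equilibrium on an action that is taken produces a pooling equilibrium. Working with all of $E$, rather than its upper boundary, shortens the rest of the argument.

### 2.3 When Do Messages Help?

**Proposition 4 (Value of Messages).**

*(i) $V^{jo}=V^{co}$ on $\Delta(\Omega)$ if and only if $V^{jo}$ is concave.*

*(ii) Both conditions hold if every $\widehat v(\cdot,s)$ is concave.*

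This is Proposition 7 of BS. Messages break each row of the table into pieces. With concave interim payoffs, the sender loses nothing by adding the pieces back together.

## 3 Application: Rating Design

In the rating model of BS, an asset is good with probability $\mu_0\in(0,1)$, and an analyst rates it $H$ or $L$. With $\mu$ the posterior probability of a good asset, his interim payoffs are
$$
\widehat v(\mu,H)=F(\mu)+b-c(1-\mu),\qquad \widehat v(\mu,L)=F(\mu).
$$
Here $F$ is a continuous distribution function with $F(0)=0$ and $F(1)=1$. The parameter $b$ is the gain from naive investors, and $c$ is the cost of overrating a bad asset. BS read the next result from a figure.

**Proposition 5 (Ratings with Convex $F$).** *Suppose $F$ is convex and $0\le c<b$. There are thresholds $0\le\underline\mu\le\overline\mu\le1$ such that the following policies are optimal:*

- *if $\mu_0\le\underline\mu$, inverted ratings, with $H$ for the bad asset and $L$ for the good one;*
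- *if $\underline\mu<\mu_0<\overline\mu$, the rating $H$ for both assets;*
- *if $\mu_0\ge\overline\mu$, truthful ratings.*

Convex interim payoffs make $W$ a convex function of the table. Only the four deterministic policies then need to be compared.

## 4 Conclusion

The join appears in signaling with commitment because the simplex of joint distributions is itself a join, and the sender's payoff is a sum of homogeneous functions of the rows. Messages add copies of the rows, which turns the join into a convex hull. Concave interim payoffs favor merging those copies, and convex ones favor deterministic strategies.

## References

Anunrojwong, J., K. Iyer and D. Lingenbrink (2022). "Persuading Risk-Conscious Agents: A Geometric Approach." arXiv:2208.03758.

Aumann, R. J. and M. Maschler (1995). *Repeated Games with Incomplete Information.* MIT Press.

Aybas, Y. C. and E. Turkel (2026). "Persuasion with Coarse Communication." arXiv:1910.13547, version of June 2026.

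Bergemann, D. and S. Morris (2016). "Bayes Correlated Equilibrium and the Comparison of Information Structures in Games." *Theoretical Economics* 11, 487–522.

Boleslavsky, R. and M. Shadmehr (2025). "Signaling with Commitment." arXiv:2305.00777, version of February 2025; first posted May 2023.

Kamenica, E. and M. Gentzkow (2011). "Bayesian Persuasion." *American Economic Review* 101, 2590–2615.

Koessler, F., M. Laclau and T. Tomala (2025). "A Belief-Based Approach to Signaling." Working paper.

Rockafellar, R. T. (1970). *Convex Analysis.* Princeton University Press.

Rourke, C. P. and B. J. Sanderson (1982). *Introduction to Piecewise-Linear Topology.* Springer.

Sawada, H., R. Boleslavsky, K. W. Ramsay and M. Shadmehr (2026). "Designing Signals for Deterrence." arXiv:2609.14625.

von Stengel, B. and S. Zamir (2010). "Leadership Games with Convex Strategy Sets." *Games and Economic Behavior* 69, 446–457.

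## 5 Appendix: Proofs

**Proof of Proposition 1.** *Parts (i) and (ii).* Every nonnegative vector is a nonnegative multiple of a belief. The tables are therefore exactly the lists $p=(\lambda_s\mu_s)_{s\in S}$ with $\lambda\in\Delta(S)$ and $\mu_s\in\Delta(\Omega)$. By (1),
$$
\Big(\sum_sp_s,\ W(p)\Big)=\sum_s\lambda_s\big(\mu_s,\ \widehat v(\mu_s,s)\big). \tag{3}
$$
The left side ranges over all pairs of a prior and a payoff attainable at that prior. The right side ranges over $J$. This proves (i). It also proves (ii), since under $p$ action $s$ has probability $\lambda_s$ and, if $\lambda_s>0$, posterior $\mu_s$.

*Part (iii).* Consider the pairs $(p,\alpha)\in\Delta(S\times\Omega)\times A^S$ such that
$$
\sum_sp_s=\mu_0,\qquad p_s\cdot u(s,\alpha_s)\ge p_s\cdot u(s,a)\quad\text{for all }s\in S,\ a\in A.
$$
They form a nonempty closed subset of a compact space, so the continuous function $\sum_sp_s\cdot v(s,\alpha_s)$ has a maximum on it. For a fixed strategy $p$, the inequalities say that $\alpha_s\in B_s(p_s)$ for each $s$, so the maximum over $\alpha$ is $W(p)$. Thus $W$ has a maximum over strategies. By (i), it equals $V^{jo}(\mu_0)$. ∎

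### 5.1 Extended Commitment

**Proof of Proposition 2.** *Part (i).* By Proposition 1 for the action set $M\times S$, it suffices to show that the join of $|M|$ copies of each $G_s$ equals $C$. This join consists of convex combinations of points of the graphs, so it lies in $C$.

For the converse, use Carathéodory's theorem: in a $d$-dimensional affine space, every point in the convex hull of a set is a convex combination of at most $d+1$ points of the set (Rockafellar 1970, Theorem 17.1). The graphs lie in an affine space of dimension $|\Omega|$. Each point of $C$ is thus a convex combination of at most $|M|$ points of the graphs. Assign these points distinct messages, and give weight zero to all unused pairs $(m,s)$. This expresses the point as an element of the join.

*Part (ii).* By (3), an optimal strategy writes $(\mu_0,V^{co}(\mu_0))$ as a convex combination with positive weight on $(\mu,\widehat v(\mu,s))$. If $\widehat v(\mu,t)>\widehat v(\mu,s)$, replacing that point by $(\mu,\widehat v(\mu,t))$ gives a higher point of $C$ above $\mu_0$. This contradicts the definition of $V^{co}$. ∎

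### 5.2 Pre-Persuasion

**Proof of Proposition 3.** An experiment is a table with rows $\kappa_m\nu_m$ that sum to $\mu_0$, where $\kappa_m>0$ is the probability of outcome $m$ and $\nu_m$ is its posterior. Choosing continuation equilibria amounts to choosing points $(\nu_m,z_m)\in E$. The resulting prior and payoff are $\sum_m\kappa_m(\nu_m,z_m)$. The attainable pairs therefore form $\operatorname{conv}E$.

Take any equilibrium and any $s$ with $\lambda_s>0$. Move all the weight to $s$, keeping every belief and reply. Condition (2) still holds, because its hypothesis now applies to a subset of the pairs $(s,\omega)$ to which it applied before. Hence $(\mu_s,\mu_s\cdot v(s,\sigma_s))\in P$. Averaging these points with weights $\lambda_s$ recovers the belief and payoff of the original equilibrium. So $P\subseteq E\subseteq\operatorname{conv}P$, which gives $\operatorname{conv}E=\operatorname{conv}P$. ∎

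### 5.3 Value of Messages

**Proof of Proposition 4.** *Part (i).* The function $V^{co}$ is concave because $C$ is convex, and $V^{jo}\le V^{co}$ because $J\subseteq C$. If $V^{jo}$ is concave, then $\{(\mu,z):z\le V^{jo}(\mu)\}$ is a convex set containing every $G_s$. It therefore contains $C$, so $V^{co}\le V^{jo}$.

*Part (ii).* Take rows $x=\lambda\mu$ and $y=\lambda'\mu'$, not both zero. By (1) and concavity,
$$
w_s(x+y)=(\lambda+\lambda')\,\widehat v\Big(\frac{\lambda\mu+\lambda'\mu'}{\lambda+\lambda'},s\Big)\ge w_s(x)+w_s(y). \tag{4}
$$
The inequality $w_s(x+y)\ge w_s(x)+w_s(y)$ also holds when both rows are zero. Given a strategy $(p_{m,s})$ with messages, the strategy $p_s=\sum_mp_{m,s}$ therefore has the same prior and a weakly higher payoff. Propositions 1 and 2 give $V^{jo}\ge V^{co}$, so the two are equal. ∎

### 5.4 Ratings

**Proof of Proposition 5.** Define $w_H$ and $w_L$ by (1). Convexity of $F$ reverses inequality (4). Each $w_s$ is then subadditive and positively homogeneous, hence convex. So $W$ is convex. Every strategy is a convex combination of deterministic ones, so some deterministic strategy is optimal.

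Pooling on $L$ is worse than pooling on $H$, because $b>c\ge0$. Inversion, pooling on $H$ and truthful rating pay, respectively,
$$
z_1=\mu_0+(1-\mu_0)(b-c),\qquad z_2=F(\mu_0)+b-c(1-\mu_0),\qquad z_3=\mu_0(1+b).
$$
It follows that
$$
\frac{z_2-z_1}{\mu_0}=\frac{F(\mu_0)}{\mu_0}-(1-b),\qquad
\frac{z_3-z_2}{1-\mu_0}=\frac{1-F(\mu_0)}{1-\mu_0}-(1+b-c),
$$
$$
z_3-z_1=\mu_0b-(1-\mu_0)(b-c).
$$
The first two expressions are nondecreasing in $\mu_0$ because $F$ is convex, and the third is increasing because $b>c\ge0$. So if a higher-numbered policy is weakly better than a lower-numbered one at some prior, it remains so at every larger prior. The highest-numbered optimal policy is therefore nondecreasing in $\mu_0$, which gives the two thresholds. The claims at the thresholds themselves follow from continuity of $z_1$, $z_2$ and $z_3$. ∎
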